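\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}

\title{On the Typical Complexity of the Routing Capacity Regions of Ring Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The routing capacity region of an undirected ring with $n$ edges, positive capacities and all multicast sessions is described by one inequality for each integer distance function. Kakhbod and Tabatabaei Yazdi showed that a random distance function can usually be eliminated by one with entries of order $n^6$. We prove that in their model the correct order is $n^2$, with matching lower and upper bounds. We then show that this polynomial behavior does not extend to the inequalities that are actually needed. For large $n$ the region has between $(1.09n^2)^n$ and $(1.13n^2)^n$ facets, and all but a fraction $\ee^{-\sqrt n}$ of them require a coefficient larger than $\exp(\sqrt n/\log^4 n)$.
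\end{abstract}

\section{Introduction}

Routing is the baseline against which network coding is measured, so it is useful to know how complicated the set of routable rates can be. For unicast sessions this set is described by the ``Japanese theorem'' of Iri \cite{Iri} and Onaga and Kakusho \cite{OK}. It gives one linear inequality for every \emph{distance function}, that is, every assignment of nonnegative integers to the edges. The paper \cite{YSKCF} extends the theorem to multicast sessions and gives a rule by which one distance function can eliminate another. Algorithms for computing the resulting polytope are studied in \cite{KM}.

Kakhbod and Tabatabaei Yazdi \cite{KY} asked how large the distances have to be. For a ring with $n$ edges they constructed a function that cannot be eliminated with distances below $2^{\lfloor (n-2)/3\rfloor}$. They then proved that a random function can, with high probability, be eliminated with distances of order $n^6$. They took this as an indication that the inequalities of real importance have polynomial coefficients. Two questions remain. How far can the exponent $6$ be lowered? And do polynomial coefficients account for most of a minimal description?

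We answer both questions for undirected rings in which every multicast session is present. In the random model of \cite{KY}, the least possible maximum distance of an eliminating function is $\Theta(n^2)$ with high probability (Theorem~\ref{thm:avg}). The exponent can therefore be lowered to $2$ and no further. The eliminating function, however, may itself be redundant, and the irredundant inequalities behave very differently. We estimate their number to within a factor $1.04^n$, and we prove that almost all of them have a coefficient larger than $\exp(\sqrt n/\log^4n)$ (Theorem~\ref{thm:facets}). Thus superpolynomial coefficients are the rule among the facets. We do not claim that this last bound is sharp, and we leave open whether almost all facets need coefficients $2^{\Omega(n)}$.

We know of no earlier lower bound in this random model, and of no earlier count of these facets. There are related results in other areas. Ellenberg and Jain \cite{EJ} study how accurately comparisons of distances locate points on a line, and Fabila-Monroy and Huemer \cite{FH} realize order types of random points on small grids. Konyagin and Lev \cite{KL} classify sets of integers by the relations $a+b=c+d$ that they satisfy, and find $n^{(2+o(1))n}$ classes. We use the same linear algebra on a circle. Weighting sparse matrices by a power of the determinant goes back to Kalai \cite{Kalai}, and M\'esz\'aros \cite{Mes} studies their cokernels under the squared weight. Our estimate of ranks modulo a prime borrows the idea of pinning variables from \cite{CEGHR}.

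Section 2 recalls the Japanese theorem and the elimination rule, and identifies the facets. Section 3 treats random distance functions. Section 4, which is independent of Section 3, treats typical facets.

\section{The Routing Capacity Region of Ring Networks}

\subsection{Preliminaries}

The ring has vertices $1,\dots,n$ in clockwise order and edge set $E$, where edge $i$ joins $i$ to $i+1$ modulo $n$. Each edge $e$ has a capacity $C_e>0$, shared by its two directions. There is a session $M$ for every source and every nonempty set of other vertices as destinations. Its rate $R_M$ may be split among the trees that connect its terminals, and the total flow on $e$ may not exceed $C_e$. Let $P$ be the set of feasible rate-tuples. It is a full-dimensional polytope. By a \emph{facet} we always mean one that is not of the form $R_M\ge0$.

The \emph{arc} $[c,a]$ is the set of edges on the clockwise path from $c$ to $a$. The terminals of a session divide the ring into arcs, called its \emph{gaps}, and its minimal trees are the complements of its gaps. For $f:E\to\R_{\ge0}$ put $f(I)=\sum_{e\in I}f(e)$ and $f_{\max}=\max_e f(e)$. A shortest tree for $M$ omits a longest gap, and we write $\ell_f(M)$ for its length. We call $f$ \emph{nontrivial} if $\ell_f\not\equiv0$, which means that $f$ is positive on at least two edges.

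Let $\T=\R/\Z$, and let $\|x\|$ be the distance from $x\in\T$ to $0$. The \emph{position} of vertex $i$ under $f$ is $f([1,i])/f(E)\in\T$, with vertex $1$ at $0$. The unit vectors are denoted by $\be_a$, and logarithms are natural.

\subsection{The Japanese Theorem and Elimination}

\begin{theorem}[\cite{YSKCF}; see {\cite[Theorem 1]{KY}}]\label{thm:jap}
A nonnegative rate-tuple lies in $P$ if and only if
\begin{equation}\label{eq:jap}
\sum_M \ell_f(M)R_M\le\sum_{e\in E}f(e)C_e
\end{equation}
for every distance function $f:E\to\Z_{\ge0}$.
\end{theorem}

Inequality \eqref{eq:jap} is also valid for real $f\ge0$. A routing attains equality exactly when it uses only $f$-shortest trees and saturates every edge with $f(e)>0$ \cite[Theorem 2]{KY}.

Following \cite[Theorem 3]{KY}, a nontrivial distance function $f$ \emph{eliminates} $g$ if $f$ vanishes wherever $g$ does and every $g$-shortest tree of every session is $f$-shortest. We allow $g$ to be real. The next lemma translates this condition into additive relations between positions.

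\begin{lemma}\label{lem:arcs}
\begin{enumerate}
\item[(a)] If $I,J$ are disjoint arcs with $g(I)\ge\max\{g(J),g_{\max}\}$, then some session has $I$ and $J$ as gaps and $I$ as a $g$-longest gap. Hence $f(I)\ge f(J)$ for every $f$ that eliminates $g$.
\item[(b)] Suppose the positions $x_a,x_b,x_c,x_d$ under $g$ are at mutual distances at least $\rho$, and that $x_a+x_b-x_c-x_d\equiv\tau\pmod 1$ with $|\tau|<\rho$. After possibly exchanging $a$ with $b$, and $c$ with $d$, the arcs $I=[c,a]$ and $J=[b,d]$ are disjoint and $g(I)-g(J)=\tau g(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take as terminals all vertices not interior to $I$ or $J$. The remaining gaps are single edges.

For (b), a cyclic order $c,a,d,b$ would put $x_a-x_c+x_b-x_d$ in $[2\rho,1-2\rho]$ modulo $1$. So the two pairs do not interlace, and we may assume the order $c,a,b,d$. The number $(g(I)-g(J))/g(E)$ is congruent to $\tau$ and has absolute value at most $1-2\rho$, so it equals $\tau$.
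\end{proof}

\subsection{A Test for Facets}

The \emph{tie equations} of $f$, in an unknown $h\in\R^E$, are
\[
h(e)=0\ \text{ if } f(e)=0,\qquad h(I)=h(J)\ \text{ if $I,J$ are disjoint arcs with } f(I)=f(J)\ge f_{\max}.
\]
A nontrivial $f$ is \emph{rigid} if the only solutions are its multiples. For example, $f=(2,1,1,2)$ is rigid, because its tie equations include $h(1)=h(4)=h(2)+h(3)$ and $h(1)+h(2)=h(3)+h(4)$. A distance function is \emph{primitive} if its entries have greatest common divisor $1$.

\begin{lemma}\label{lem:rigid}
The facets of $P$ correspond bijectively, through \eqref{eq:jap}, to the primitive rigid distance functions. The numbers $f(e)$ occur among the coefficients $\ell_f(M)$ of the facet of $f$.
\end{lemma}

\begin{proof}
Suppose $f(e)>f(E)/2$ for some $e$. Lowering $f(e)$ slightly leaves $\ell_f$ unchanged and lowers the right side of \eqref{eq:jap}, so \eqref{eq:jap} is nowhere tight. Also no two arcs are tied, so $f$ is not rigid. In every other case $f(e)=\ell_f(M_e)$ for all $e$, where $M_e$ is a unicast session between the ends of $e$. Thus a tight inequality determines its function.

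As $\ell_f$ is linear in $f$ on each of finitely many rational cones, finitely many inequalities \eqref{eq:jap} suffice. So each facet is defined by some $f$. Let $h$ solve the tie equations of this $f$. For small $\varepsilon$ the functions $f\pm\varepsilon h$ are nonnegative, and the average of their inequalities is that of $f$. Both are therefore tight on the facet and proportional to the inequality of $f$. Hence $h$ is a multiple of $f$.

Conversely, let $f$ be rigid. Send a small positive flow along every $f$-shortest tree of every session. Then saturate each edge with $f(e)>0$ by using $M_e$. The resulting rate-tuple is positive and is tight for $f$, so it lies on a facet, defined by some $h$. Every $f$-shortest tree is then $h$-shortest, and $h$ vanishes on the unsaturated edges. By Lemma~\ref{lem:arcs}(a), $h$ solves the tie equations of $f$. So $h$ is a multiple of $f$, and $f$ defines this facet.
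\end{proof}

In particular, the number $F_n$ of facets does not depend on the capacities. Every integer form of the facet inequality of a primitive rigid $f$ has a coefficient of at least $f_{\max}$.

\section{On the Complexity of a Random Distance Function}

We use the random model of \cite[Theorem 7]{KY}. Let $\Lambda(g)$ be the least value of $f_{\max}$ over all distance functions $f$ that eliminate $g$.

\begin{theorem}\label{thm:avg}
There are absolute constants $c_1,c_2>0$ with the following property. Let $Q\ge n^6$ be an integer, let $g(n)=Q$, and let $g(1),\dots,g(n-1)$ be independent and uniform on $\{0,\dots,Q\}$. Then
\[
c_1n^2\le\Lambda(g)\le c_2n^2
\]
with probability tending to $1$ as $n\to\infty$, uniformly in $Q$.
\end{theorem}

We first pass to a continuous model. Put $\gamma(n)=1$, and for $e<n$ write $g(e)=\lfloor(Q+1)\gamma(e)\rfloor$ with $\gamma(e)$ independent and uniform on $[0,1)$. Then $|g(e)-Q\gamma(e)|\le1$. For disjoint arcs, $\gamma(I)-\gamma(J)$ has density at most $1$. So, except with probability $O(n^5/Q)$, the function $g$ is positive and orders each pair of disjoint arcs strictly, as $\gamma$ does. In that case $\Lambda(g)=\Lambda(\gamma)$.

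Now $\Lambda$ is invariant under scaling and under rotation of the ring. If $n$ independent uniform variables are divided by their maximum, and rotated so that the maximum comes last, the result has the law of $\gamma$. \emph{We may therefore assume that $g(1),\dots,g(n)$ are independent and uniform on $[0,1]$.} Write $x_i$ for the positions under $g$ and $G=g(E)$. With probability $1-o(1)$, $G$ lies in the interval $\mathcal I=[n/2-n^{2/3},\,n/2+n^{2/3}]$.

\subsection{The Lower Bound}

We show that the comparisons which an eliminating function must respect confine most positions to within $O(n^{-3})$, up to a common rotation. Random points do not lie that close to a coarse grid. We begin with independent points.

\begin{lemma}\label{lem:points}
Let $z_1,\dots,z_N$ be independent and uniform on $\T$. Call distinct indices $a,b,c,d$ \emph{separated} if the points $0,z_a,z_b,z_c,z_d$ are at mutual distances greater than $2/N$. There is an absolute $c_0>0$ such that, with probability $1-O(1/N)$, there is no integer $1\le L\le c_0N^3$ and $u\in\R^N$ with both of the following properties:
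\begin{enumerate}
\item[(i)] $L(z_i+u_i)\equiv0\pmod 1$ for all $i$;
\item[(ii)] $\tau+u_a+u_b-u_c-u_d\ge0$ whenever $a,b,c,d$ are separated and $z_a+z_b-z_c-z_d\equiv\tau\in(0,2/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A,D$ be disjoint sets of $m=\lfloor N/2\rfloor$ indices, let $\eta=1/100$, and let $K$ be a large constant. Let $\Theta$ be the set of triples $\theta=(\{a,b\},c)$ of distinct elements of $A$. Put
\[
z_\theta=z_a+z_b-z_c,\qquad \delta=K/|\Theta|,\qquad \cN(t)=\{\theta: z_\theta\in(t,t+\delta)\}\quad(t\in\T).
\]
For $h\in[-1,1]^A$ with mean $\bar h$, define
\[
\Psi_h(t)=\frac1K\sum_{\theta\in\cN(t)}h_\theta-\bar h
\]
in two versions, one with $h_\theta=(h_a+h_b)/2$ and one with $h_\theta=h_c$.

\emph{Step 1: a variance bound for all $h$.} In both versions $\sum_\theta h_\theta=|\Theta|\bar h$, so
\[
\int_\T\Psi_h^2=K^{-2}\sum_{\theta,\theta'}h_\theta h_{\theta'}\,\kappa(z_\theta-z_{\theta'}),\qquad \kappa(s)=\max\{\delta-\|s\|,0\}-\delta^2 .
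\]
The terms with $\theta=\theta'$ contribute at most $1/K$. The others contribute $\sum_{i,j}h_ih_jY_{ij}$. Here $Y_{ij}$ is a sum, with fixed coefficients in $[0,1]$, of the variables $\kappa(z_\theta-z_{\theta'})$ with $\theta\ne\theta'$, $i\in\theta$ and $j\in\theta'$.

Each of these variables has mean $0$ and variance at most $\delta^3$. Two of them are independent if some index occurs exactly once in their four triples. Otherwise the eight places not assigned to $i$ and $j$ hold at most four further indices, which leaves $O(m^4)$ possibilities. Hence $\EE Y_{ij}^2=O(m^4\delta^3)=O(m^{-5})$, and $\EE(\sum_{i,j}|Y_{ij}|)^2=O(1/m)$. With probability $1-O(1/m)$ we thus have $\int\Psi_h^2\le2/K$ for all $h$ and both versions.

\emph{Step 2: exposing $D$.} Fix such points $z_i$, $i\in A$. Call $d\in D$ \emph{bad for $h$} if $|\Psi_h(t)|>\eta$ for one of the versions and one of $t=z_d$, $t=z_d-\delta$. For fixed $h$ these events are independent and have probability at most $8/(K\eta^2)$. Let $\mathcal H=\{0,\pm\eta,\pm2\eta,\dots,\pm1\}^A$. The probability that some $h\in\mathcal H$ has more than $\eta m/4$ bad indices is at most
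\[
201^m\,2^m\,(8/(K\eta^2))^{\eta m/4}.
\]
We fix $K$ so that this is at most $2^{-m}$.

The expected number of unseparated quadruples of distinct indices with $\|z_a+z_b-z_c-z_d\|<\delta$ is $O(N^4\delta/N)=O(1)$. With probability $1-O(1/N)$, at most $\eta m/4$ indices occur in them. Assume from now on that all these events hold, also with $A$ and $D$ exchanged.

\emph{Step 3: contraction.} Let $u$ satisfy (ii). Let $W_A$ be the least number such that some interval $[\mu-W_A,\mu+W_A]$ contains $u_i$ for all $i\in A\setminus X$, for some set $X\subset A$ with $|X|\le\eta m$. Define $W_D$ in the same way. Choose $h\in\mathcal H$ that vanishes on $X$ and satisfies $|u_i-\mu-W_Ah_i|\le\eta W_A$ on $A\setminus X$.

All but $\eta m$ indices $d\in D$ avoid the unseparated quadruples of Step 2 and are bad for none of $h$, $\mathbf 1_X$, $\mathbf 1_A$. Take such a $d$, and let $t\in\{z_d,z_d-\delta\}$. Then $\cN(t)$ has between $(1-\eta)K$ and $(1+\eta)K$ triples, at most $6\eta K$ of them meet $X$, and
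\[
\Bigl|\sum_{\theta\in\cN(t)}(h_a+h_b-h_c-\bar h)\Bigr|\le4\eta K .
\]
Each summand has absolute value at most $4$. Over the triples that avoid $X$, the average of $u_a+u_b-u_c$ therefore differs from $\mu+W_A\bar h$ by at most
\[
\Bigl(\frac{28\eta}{1-7\eta}+3\eta\Bigr)W_A\le \frac{W_A}2 .
\]
By (ii), the triples in $\cN(z_d)$ satisfy $u_d\le u_a+u_b-u_c+\delta$, and those in $\cN(z_d-\delta)$ satisfy $u_d\ge u_a+u_b-u_c-\delta$. Averaging gives $W_D\le W_A/2+\delta$. Symmetrically $W_A\le W_D/2+\delta$, so $W_A\le2\delta$.

\emph{Step 4: the grid.} Suppose that (i) also holds, with $L\le1/(100\delta)$. Then at least $0.99m$ of the points $Lz_j$, $j\in A$, lie in an interval of length $1/25$ in $\T$. Hence $|\sum_{j\in A}\exp(2\pi\mathrm iLz_j)|\ge m/2$. For each fixed $L\ge1$ this has probability $\ee^{-\Omega(m)}$ by Hoeffding's inequality. A union bound over $L$ completes the proof, since $1/\delta=\Theta(N^3)$.
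\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:avg}]
The vertices of the ring are not independent, but we can arrange that they contain a Poisson process. The function $(1-t)\ee^t$ decreases from $1$ to $0$ on $[0,1]$. Let $V_1,V_2,\dots$ be independent with this survival function, and let $\mathcal P$ be an independent Poisson process of rate $1$ on $(0,\infty)$. Put $X_1=0$. For $i<n$, let $X_{i+1}$ be the smaller of $X_i+V_i$ and the first point of $\mathcal P$ after $X_i$.

By the strong Markov property, the increments $g(i)=X_{i+1}-X_i$ are independent and uniform on $[0,1]$. Every point of $\mathcal P$ in $(0,X_n]$ is one of the $X_i$. Choose $g(n)$ independently of everything else, so that $G=X_n+g(n)$.

For $T\in\mathcal I$, let $z_1,\dots,z_N$ be the points of $\mathcal P\cap(0,T)$ divided by $T$. Let $\mathcal B_T$ be the event that $N\notin[T/2,2T]$ or that the conclusion of Lemma~\ref{lem:points} fails for these points. Then $\PP(\mathcal B_T)=O(1/n)$. Given $\mathcal P$, the variable $G$ has density at most $1$, so
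\[
\PP(G\in\mathcal I\text{ and }\mathcal B_G)\le\int_{\mathcal I}\PP(\mathcal B_T)\,dT=O(n^{-1/3}).
\]

Assume that $G\in\mathcal I$ and that $\mathcal B_G$ does not occur. Let $f$ eliminate $g$, and put $L=f(E)$. To a point $z_j$ that is the position of a vertex $i$, assign
\[
u_j=f([1,i])/L-g([1,i])/G .
\]
Any other $z_j$ is within $1/G\le2/N$ of $0$ and occurs in no separated quadruple. For it we choose any $u_j$ satisfying (i). Then (i) holds for all $j$.

For a quadruple as in (ii), Lemma~\ref{lem:arcs}(b) gives disjoint arcs with $g(I)-g(J)=\tau G>0$ and $g(I)>2G/N\ge1\ge g_{\max}$. By Lemma~\ref{lem:arcs}(a),
\[
0\le\frac{f(I)-f(J)}L=\tau+u_a+u_b-u_c-u_d .
\]
So (ii) holds too, and $L>c_0N^3$. Hence $f_{\max}\ge L/n=\Omega(n^2)$.
\end{proof}

\subsection{The Upper Bound}

The proof in \cite{KY} rounds so finely that no comparison is in danger. At scale $n^{-3}$ a linear number of comparisons are in danger, but they overlap so little that each can be protected separately.

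\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:avg}]
Let $\delta=\varepsilon/n^3$ for a small constant $\varepsilon>0$. Call a vector $r=\be_a+\be_b-\be_c-\be_d$ with $\{a,b\}\cap\{c,d\}=\emptyset$ \emph{close} if $r\cdot x\in(0,\delta]$ modulo $1$. Call it \emph{essential} if it is close and is not a sum of two close vectors. By induction on $r\cdot x$, every close vector is a sum of essential ones. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:hall}
\text{for every $k$, any $k$ essential vectors together involve at least $3k$ vertices.}
\end{equation}

Consider a minimal family that violates \eqref{eq:hall}, with $k$ vectors on $v$ vertices. It is connected through shared vertices, and $3k-3\le v\le3k-1$.

The family is linearly independent. Otherwise take a minimal dependent subfamily, of size $j$. Each of its vertices occurs in at least two members, so it has at most $2j$ vertices. By minimality of the family it has at least $3(j-1)$, so $j\le3$. Distinct close vectors are not proportional, so $j=3$. Then each member has four vertices, every two members share two, and the dependence has coefficients $\pm1$. The signs cannot all agree, since the three values $r\cdot x$ lie in $(0,\delta]$. So one member is the sum of the other two, a contradiction.

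We next count the shapes of such families. List the members in breadth-first order, and name the vertices $1,\dots,v$ as they appear. Each member after the first is reached through a parent vertex, and the names of the parents are nondecreasing. Of the $4k$ places in the list, $v$ are first appearances, $k-1$ hold parents, and at most four remain. So there are at most $3^{4k}2^{5k}(4k)^4=O(1)^k$ shapes.

Let $p_j$ be the density of a sum $S_j$ of $j$ independent uniform variables on $[0,1]$. Then
\[
\sum_{j\ge1}p_j(t)=\sum_{j\ge0}\PP(t-1\le S_j\le t)\le\sum_{j\ge0}\PP(S_j\le1)=\sum_{j\ge0}\frac1{j!}=\ee .
\]
Fix a shape, and choose the vertex named $1$ in one of $n$ ways. Consider the joint density of $G$ and the clockwise $g$-distances from this vertex to the other $v-1$ named vertices. It is a product of $v$ factors $p_j(t)$, one for each arc between consecutive named vertices. Its sum over all choices of the other vertices is therefore at most $\ee^v$.

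Linearly independent integer forms are independent and uniform on a torus. So for fixed $G$, the distances that make all $k$ vectors close form a set of measure $G^{v-1}\delta^k$. The expected number of occurrences of the shape with $G\in\mathcal I$ is thus at most
\[
n\cdot2n^{2/3}\cdot\ee^{3k}n^{3k-2}\delta^k=2n^{-1/3}(\ee^3\varepsilon)^k .
\]
For small $\varepsilon$, summing over shapes and over $k$ proves the claim.

By \eqref{eq:hall} and Hall's theorem, we can assign to each essential $r$ three of its vertices, with no vertex assigned twice. Let $L=\lceil8/\delta\rceil$. Choose $u_i\in[-2/L,2/L]$ with $L(x_i+u_i)\equiv0\pmod 1$. If $i$ is assigned to $r$, choose $u_i$ with the sign of $r_i$ and with $|u_i|\ge1/L$. Then $r\cdot u\ge3/L-2/L>0$ for each essential $r$, and hence for each close $r$. Define the integers
\[
f(i)=L\bigl(g(i)/G+u_{i+1}-u_i\bigr).
\]
With probability $1-o(1)$ we have $\min_e g(e)>4G/L$, so $f$ is positive. Also $f_{\max}\le L/G+4=O(n^2)$.

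Finally, let $I=[c,a]$ and $J=[b,d]$ be disjoint with $\tau=(g(I)-g(J))/G>0$, and let $r=\be_a+\be_b-\be_c-\be_d$. Then $f(I)-f(J)=L(\tau+r\cdot u)$. This is positive if $\tau>\delta$, since $|r\cdot u|\le8/L$. It is positive otherwise because $r$ is close. Almost surely no two disjoint arcs have equal $g$-length, so $f$ eliminates $g$.
\end{proof}

\section{On the Complexity of a Typical Facet}

The function constructed above need not be rigid. We now count only the inequalities that every description of $P$ must contain.

\begin{theorem}\label{thm:facets}
For all sufficiently large $n$ and all positive capacities,
\[
(1.09\,n^2)^n\le F_n\le(1.13\,n^2)^n .
\]
At most $\ee^{-\sqrt n}F_n$ of the facets are defined by a distance function with $f_{\max}\le\exp(\sqrt n/\log^4n)$.
\end{theorem}

The plan is as follows. The positions of a rigid function solve a nonsingular system of additive relations on $\T$, and the number of solutions of such a system is its determinant. We show that the average determinant is exponentially large, and that the solutions give essentially the right count of facets. We then show that few solutions have a small common denominator.

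\subsection{Random Bases of Relations}

A \emph{relation} is a nonzero vector $\be_a+\be_b-\be_c-\be_d\in\Z^n$, taken up to sign. It is \emph{proper} if $a,b,c,d$ are distinct. The differences $\be_a-\be_c$ are among the improper relations. Let $\cR$ be the set of all relations. There are $(n-1)w$ proper ones, where
\[
w=n(n-2)(n-3)/8,
\]
and each index occurs in $O(n^2)$ improper ones. Relations lie in the hyperplane $H=\mathbf 1^\perp$, and we write $\Pi$ for the orthogonal projection onto $H$.

A \emph{basis} $B$ is a set of $n-1$ linearly independent relations, viewed as the rows of a matrix. Let $\det B$ be the absolute value of its determinant after any one column is deleted. This is the order of the group
\[
\Gamma(B)=\{x\in\T^n: x_1=0,\ Bx=0\}.
\]
Put $Z_n=\sum_B\det B$. A \emph{random basis} takes the value $B$ with probability $\det B/Z_n$.

For $\cC\subset\cR$ let $\cZ(\cC)$ be the zonotope $\sum_{r\in\cC}[-r/2,r/2]$, whose support function is $\frac12\sum_{r\in\cC}|r\cdot u|$. We use two standard facts \cite{Sch}. First, the $k$-dimensional volume of a zonotope in $\R^k$ is the sum of the volumes of the parallelepipeds spanned by $k$ of its segments. Thus $\cZ=\cZ(\cR)$ has volume $\sqrt n\,Z_n$. Second, by the Brunn--Minkowski inequality, the volume of $\mathcal K+t\mathcal K'$ is log-concave in $t\ge0$ for compact convex sets $\mathcal K,\mathcal K'$.

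By symmetry and a computation of the trace, $\sum_{r\text{ proper}}rr^{\mathsf T}=4w\Pi$. Applying this to $u$ and taking $\ell_1$ norms gives
\begin{equation}\label{eq:l1}
\sum_{r\in\cR}|r\cdot u|\ge w\|u\|_1\qquad(u\in H).
\end{equation}
Equivalently, $\cZ/w$ contains $\Pi[-\frac12,\frac12]^n$.

For a set $B'$ of independent relations, let $D(B')$ be the largest absolute value of a maximal minor. Expansion along rows gives
\begin{equation}\label{eq:minor}
\det B\le4^{|B\setminus B'|}D(B')\qquad(B'\subset B).
\end{equation}

\begin{lemma}\label{lem:Z}
For large $n$ there are at most $(2.72w)^n$ bases, and
\[
(3.22w)^n\le Z_n\le(3.3w)^n .
\]
Moreover $Z_{n+1}\le n^{O(1)}Z_n$.
\end{lemma}

\begin{proof}
The number of bases is at most $\binom{|\cR|}{n-1}\le((\ee+o(1))w)^{n-1}$. By the Cauchy--Binet formula and the inequality of the means,
\[
n\sum_B(\det B)^2=\det\Bigl(\sum_{r\in\cR}rr^{\mathsf T}\Big|_H\Bigr)\le((4+o(1))w)^{n-1}.
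\]
The upper bound on $Z_n$ follows from the Cauchy--Schwarz inequality, since $2\sqrt\ee<3.3$.

For the lower bound let $\xi_1,\dots,\xi_n$ be independent standard normal variables, with distribution function $\Phi$, and put
\[
y=\frac1{2w}\sum_{r\text{ proper}}\operatorname{sign}(r\cdot\xi)\,r\ \in\ \cZ/w,\qquad \psi(t)=4\Phi(t/\sqrt3)-2 .
\]
Each index lies in $4w(1-1/n)$ proper relations, so $\EE(y_a\mid\xi_a)=(1-1/n)\psi(\xi_a)$. Changing any other $\xi_b$ changes $y_a$ by $O(1/n)$. By the bounded differences inequality, $|y_a-\psi(\xi_a)|\le n^{-1/3}$ for all $a$ with probability $1-o(1)$. By \eqref{eq:l1}, the vector $\psi(\xi)=(\psi(\xi_a))_a$ then lies in
\[
\mathcal K=\{y'\in[-2,2]^n:\ \Pi y'\in(1+2n^{-1/3})\cZ/w\}.
\]
The density of this random vector at the point $\psi(\xi)$ is $(\sqrt3/4)^n\exp(-\|\xi\|_2^2/3)$, and $\|\xi\|_2^2=(1+o(1))n$ with probability $1-o(1)$. Hence
\[
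\bigl(4\ee^{1/3}/\sqrt3-o(1)\bigr)^n\le\operatorname{vol}\mathcal K\le4n\,(1+o(1))^nZ_n/w^{n-1}.
\]
Since $4\ee^{1/3}/\sqrt3>3.223$, the lower bound follows.

In a random basis $B$ on $n+1$ indices, the expected number of rows containing index $n+1$ is less than $4$. With probability at least $1/2$ there are at most eight such rows. Delete them to obtain $B'$. Let $S\subset\{1,\dots,n\}$ be the set of columns outside a largest minor of $B'$, and fix $a_0\in S$. Adding the rows $\be_a-\be_{a_0}$, $a\in S\setminus\{a_0\}$, gives a basis on $n$ indices with determinant $D(B')\ge4^{-8}\det B$. Each basis arises in this way from $n^{O(1)}$ bases $B$, which proves the last claim.
\end{proof}

The next lemma says that the rows of a random basis are hard to guess, even when most of the other rows are known. Part (a) is in the spirit of the Bezout inequalities for mixed volumes \cite{SZ}.

\begin{lemma}\label{lem:guess}
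Let $B$ be a random basis.
\begin{enumerate}
\item[(a)] For every set $T$ of $j$ proper relations, $\PP(T\subset B)\le(\ee/w)^j$.
\item[(b)] Assign to each set $B'$ of $n-1-s$ independent relations a set $\cC(B')\subset\cR$ in which every index occurs in at most $\Delta$ relations. The probability that some $s$-element set $T\subset B$ satisfies $T\subset\cC(B\setminus T)$ is at most $\binom ns(2\Delta/w)^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function
\[
\varphi(t)=\frac{\operatorname{vol}(\cZ+t\cZ(T))}{\operatorname{vol}\cZ}=\EE\,(1+t)^{|B\cap T|}
\]
is log-concave, and $\varphi(0)=1$. By symmetry each proper relation lies in $B$ with probability at most $1/w$, so $\varphi'(0)\le j/w$. Hence $w^j\,\PP(T\subset B)\le\varphi(w)\le\ee^j$.

(b) We have $\sum_{r\in\cC(B')}|r\cdot u|\le2\Delta\|u\|_1$. By \eqref{eq:l1}, $\cZ(\cC(B'))\subset(2\Delta/w)\cZ$. Project both zonotopes along the span of $B'$ and compare their $s$-dimensional volumes. This gives
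\[
\sum_{T\subset\cC(B')}\det(B'\cup T)\le(2\Delta/w)^s\sum_{T\subset\cR}\det(B'\cup T),
\]
where the sums run over the sets $T$ that complete $B'$ to a basis. Summed over $B'$, the last sum equals $\binom{n-1}sZ_n$.
\end{proof}

\subsection{Counting Facets}

\begin{lemma}\label{lem:upper}
The number of primitive rigid $f$ with $f(E)\le L_0$ is at most
\[
\frac1{(n-1)!}\,\#\{(B,x):\ x\in\Gamma(B)\text{ has order at most }L_0\}.
\]
In particular, $F_n\le Z_n/(n-1)!$.
\end{lemma}

\begin{proof}
Let $x$ be the vector of positions under $f$. Its order is $f(E)$, since $f$ is primitive. Suppose $u\in\R^n$ is orthogonal to every relation that $x$ satisfies. Then $h(i)=u_{i+1}-u_i$ solves the tie equations and has $h(E)=0$, so $h=0$. The relations satisfied by $x$ therefore span $H$.

Vertices with the same position form a path of zero edges, which we call a cluster. There are at least two clusters. Choose a basis $B$ satisfied by $x$ that consists of the rows $\be_i-\be_{i+1}$ with $f(i)=0$, together with rows involving only the first vertices of clusters. Rows of the second kind are not of the form $\be_a-\be_b$. The first vertex of each cluster occurs in one of them, because $B$ spans $H$.

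Relabel the vertices by a permutation $\pi$, and rotate the positions so that the first coordinate is $0$. We obtain a pair of the kind being counted. This pair determines the cyclic order of the labels: the positions order the clusters, and the basis orders each cluster. Together with $\pi(1)$, it therefore determines $\pi$ and $f$. So each pair arises from at most $n$ choices of $(f,\pi)$.
\end{proof}

The converse needs more care. One vector may satisfy many bases, and a relation between nearby points need not give a tie equation.

\begin{lemma}\label{lem:lower}
$F_n\ge\exp(-O(\sqrt n\log^3n))\,Z_n/(n-1)!$.
\end{lemma}

\begin{proof}
Let $t=\lceil K_0\sqrt n\log^2n\rceil$ for a large constant $K_0$. We work with relations on $m=n-t$ indices, and keep $t$ vertices in reserve. Until the last paragraph, the implied constants do not depend on $K_0$ once $n$ is large.

\emph{Step 1: independent sets that span no further relation.} Call a set of $j$ proper relations \emph{dense} if $2\le j\le\sqrt m$ and it involves at most $2j+2$ indices. By Lemma~\ref{lem:guess}(a), the expected number of dense subsets of a random basis $B$ is at most
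\[
\sum_{2\le j\le\sqrt m}\binom m{2j+2}\binom{(3j)^4}{j}O(m^{-3})^j\le\sum_{2\le j\le\sqrt m}m^2\,O(j/m)^j=O(1).
\]
By Lemma~\ref{lem:guess}(b), with $\cC$ the set of improper relations, $B$ has at least $s$ improper rows with probability $O(1/s)^s$. So with probability at least $1/2$, $B$ has at most $\sqrt m$ dense subsets and at most $\sqrt m$ improper rows. Fix such a $B$.

For a relation $r\notin B$, let $T(r)$ be the set of rows with nonzero coefficient in the expansion of $r$. If $T(r)$ consists of at most $\sqrt m$ proper rows, then it is dense. Indeed, it has at least two rows, and all but at most four of its indices must occur twice in order to cancel.

Delete from $B$ the improper rows and one row from each dense subset. Delete also $O(\sqrt m\log m)$ rows that meet every $T(r)$ of size greater than $\sqrt m$. Such rows exist, since $\lceil5\sqrt m\log m\rceil$ uniformly chosen rows miss a given $T(r)$ of this size with probability at most $m^{-5}$. The remaining set $B'$ consists of proper relations, and \emph{its span contains no relation outside $B'$}.

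Only $O(\sqrt n\log n)$ rows were deleted. By \eqref{eq:minor}, the distinct sets $B'$ obtained in this way satisfy
\begin{equation}\label{eq:sumD}
\sum_{B'}D(B')\ge\exp(-O(\sqrt n\log^2n))\,Z_m .
\end{equation}

\emph{Step 2: solutions that satisfy no further relation.} Fix $B'$, put $D=D(B')$, and let $S$ be the set of columns outside a largest minor. Then $|S|=O(\sqrt n\log n)$. For each relation $r\notin B'$, Cramer's rule writes $Dr$ as an integer combination of $B'$ plus a nonzero integer vector $c_r$ supported on $S$. The entries of $c_r$ are, up to sign, minors of $B'\cup\{r\}$, so they have absolute value at most $4^m$. At most $2m^5$ primes therefore divide one of the vectors $c_r$. Choose a prime $p\in[m^6,2m^6]$ that divides none of them.

The group
\[
\Omega=\{x\in\T^m:\ B'x=0,\ \ px_a=0\text{ for }a\in S\}
\]
has order $Dp^{|S|}$, and its coordinates in $S$ take all $p^{|S|}$ possible values. Let $x$ be uniform in $\Omega$. For $r\notin B'$ we have $D\,r\cdot x=c_r\cdot x$, so $r\cdot x$ is uniform on a subgroup of $\T$ of order at least $p$. With probability at least $1-m^4/p$, then, $x$ satisfies no relation outside $B'$.

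Put $q=\lceil\sqrt n\rceil$. Call a row of $B'$ \emph{short} if two of its four points are at distance less than $1/q$. No difference $\be_a-\be_b$ lies in $B'$, so each row is short with probability $O(1/q)$. By Markov's inequality, at least half of the $x\in\Omega$ satisfy exactly the relations in $B'$ and have $O(\sqrt n)$ short rows. Call them \emph{good}. There are at least $D/2$ good vectors. Each has distinct coordinates and determines $B'$.

\emph{Step 3: completion to a rigid function.} Let $x$ be good. Start with the points $x_i$, $0$ and $1/p$. Add the points of binary addition chains that lead from $1/p$ to each $x_a$, $a\in S$, and to $p/p=0$. There are $O(\sqrt n\log^2n)$ chain steps, each an equation of the form $y+y'=y''+0$. Call the resulting set of points $Y$.

Suppose that $u:Y\to\R$ has $u(0)=0$ and respects the chain steps and the rows of $B'$. The last chain gives $p\,u(1/p)=0$. So $u$ vanishes on all the chains, and in particular at $x_a$ for $a\in S$. The rows of $B'$ then force $u=0$ on $Y$.

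We add further points so that all these equations follow from ties. First add all multiples of $1/q$. Next, for each chain step and each short row, written as $y_1+y_2=y_3+y_4$, add the four translates
\[
y_1+k/q,\qquad y_2+4k/q,\qquad y_3+2k/q,\qquad y_4+3k/q .
\]
They satisfy the same equation. We choose $k\in\{1,\dots,13\}$ so that they are at mutual distances at least $1/q$. This is possible because each of the six pairs excludes at most two values of $k$.

For large $K_0$ we have added at most $t$ points to the $x_i$, and all points are rational. Place the $n$ vertices on these points in clockwise order, starting from $0$, using every point and repeating points if necessary. Let $f$ be the primitive function with these positions. Then $f_{\max}\le f(E)/q$.

Let $h$ solve the tie equations of $f$. After subtracting a multiple of $f$ we may assume that $h(E)=0$, so that $h([c,a])=u_a-u_c$ with $u_1=0$. By the equations for zero edges, $u$ depends only on the position. We now use three kinds of ties.
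\begin{itemize}
\item The $q$ arcs between consecutive multiples of $1/q$ are tied, so $u$ vanishes at these multiples.
\item The arc from $y_i$ to its translate is tied with a disjoint arc whose ends are multiples of $1/q$. So $u$ takes the same value at $y_i$ and at its translate.
\item By Lemma~\ref{lem:arcs}(b) with $\tau=0$, each row that is not short, and each translated equation, gives a tie.
\end{itemize}
Thus $u$ respects all chain steps and all rows of $B'$. It follows that $u=0$ everywhere, so $f$ is rigid.

Each $f$ arises from at most $n!$ good vectors, since the coordinates of $x$ are distinct positions under $f$. Hence $F_n\ge\sum_{B'}D(B')/(2\,n!)$. The lemma follows from \eqref{eq:sumD} and the bound $Z_n\le n^{O(t)}Z_m$ of Lemma~\ref{lem:Z}.
\end{proof}

\subsection{The Size of the Coefficients}

A large group $\Gamma(B)$ could still consist of elements of small order. In that case $B$ would lose much of its rank modulo some prime. We show that this is unlikely, because the redundant rows could then be guessed from the others.

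\begin{lemma}\label{lem:rank}
Let $s=\lceil\sqrt n\log^3n\rceil$. Uniformly over primes $p$, a random basis has rank at most $n-1-2s$ over $\mathbb F_p$ with probability at most $O(\log^{-3}n)^s$.
\end{lemma}

\begin{proof}
For a set $B$ of relations and a set $W$ of indices, let $B[W]$ consist of the rows supported in $W$. We construct sets $W_0\supset W_1\supset\cdots$, starting from $W_0=\{1,\dots,n\}$.

Given $W_i$, form the quotient of $\mathbb F_p^{W_i}$ by the span of $B[W_i]$, and consider the images of the unit vectors. While some nonzero vector is the image of more than $\sqrt n$ of them, factor out such a vector, choosing the one with the least index. This happens at most $\sqrt n$ times. Call the final quotient $V_i$, and let $W_{i+1}$ be the set of indices whose image in $V_i$ is zero. Stop at the first $k$ with $W_{k+1}=W_k$.

Let $\cC(B)$ consist of all improper relations, together with each proper relation that, for some $i<k$, is supported in $W_i$ but not in $W_{i+1}$ and has image zero in $V_i$. Every row of $B$ outside $B[W_k]$ lies in $\cC(B)$.

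We count the proper relations in $\cC(B)$ that contain a given index $a$. Such a relation has at least two indices outside $W_{i+1}$, since its image is zero. Let $b\ne a$ be one of them. The other three indices determine $i$, as the last level that contains all three. Together with their signs, they also determine the nonzero image of $\be_b$ in $V_i$. This leaves at most $\sqrt n$ choices for $b$. Each index therefore occurs in $O(n^{5/2})$ members of $\cC(B)$.

Now let $B$ be a basis of rank at most $n-1-2s$ over $\mathbb F_p$. Since $V_k=0$, the rank of $B[W_k]$ over $\mathbb F_p$ is at least $|W_k|-\sqrt n$. Also $B[W_k]$ has at most $|W_k|$ rows, because they are independent over $\R$. Choose a maximal $\mathbb F_p$-independent subset of $B[W_k]$, and extend it successively to maximal independent subsets of $B[W_{k-1}],\dots,B[W_0]$. At least $2s$ rows are left out, and at most $\sqrt n$ of them belong to $B[W_k]$. Let $T$ consist of $s$ of the others.

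Removing $T$ changes none of the spans of the sets $B[W_i]$. By induction on $i$, the construction gives the same $W_i$ and $V_i$ for $B\setminus T$ as for $B$. Hence $T\subset\cC(B)=\cC(B\setminus T)$. By Lemma~\ref{lem:guess}(b), the probability of this is at most
\[
\binom ns\,O(n^{-1/2})^s\le O(\sqrt n/s)^s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:facets}]
By Lemmas~\ref{lem:upper} and \ref{lem:lower}, $F_n=\ee^{o(n)}Z_n/(n-1)!$. We have $w\sim n^3/8$, $3.22\,\ee/8>1.09$ and $3.3\,\ee/8<1.13$. So Lemma~\ref{lem:Z} and Stirling's formula give the bounds on $F_n$.

For the second statement, put $L_0=n\exp(\sqrt n/\log^4n)$ and let $s$ be as in Lemma~\ref{lem:rank}. By Lemma~\ref{lem:rigid}, a facet of the kind described has a primitive rigid function with $f(E)\le L_0$. We bound the number of pairs $(B,x)$ in Lemma~\ref{lem:upper}.

First consider the bases whose rank is at most $n-1-2s$ modulo some prime $p\le L_0$. Since $|\Gamma(B)|=\det B$, Lemma~\ref{lem:rank} shows that for large $n$ they account for at most
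\[
L_0\cdot O(\log^{-3}n)^s\,Z_n\le\ee^{-s\log\log n}Z_n
\]
pairs.

For any other basis and any prime $p\le L_0$, the $p$-part of $\Gamma(B)$ is a product of fewer than $2s$ cyclic groups. So for each $L\le L_0$ the group has at most $L^{2s}$ elements of order $L$. By Lemma~\ref{lem:Z}, these bases account for at most
\[
(2.72w)^nL_0^{2s+1}=(2.72w)^n\ee^{O(n/\log n)}\le\ee^{-n/10}Z_n
\]
pairs.

By Lemma~\ref{lem:lower}, the fraction of facets in question is therefore at most
\[
\ee^{O(s)}\bigl(\ee^{-s\log\log n}+\ee^{-n/10}\bigr),
\]
which is less than $\ee^{-\sqrt n}$ for large $n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CEGHR} A. Coja-Oghlan, A. Erg\"ur, P. Gao, S. Hetterich and M. Rolvien. The rank of sparse random matrices. In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2020.
\bibitem{EJ} J. S. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.
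\bibitem{FH} R. Fabila-Monroy and C. Huemer. Order types of random point sets can be realized with small integer coordinates. In \emph{XVII Spanish Meeting on Computational Geometry}, 2017.
\bibitem{Iri} M. Iri. On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. \emph{J. Oper. Res. Soc. Japan}, 13, 1971.
\bibitem{KY} A. Kakhbod and S. M. S. Tabatabaei Yazdi. On describing the routing capacity regions of networks. arXiv:1004.1236, 2010.
\bibitem{Kalai} G. Kalai. Enumeration of $\mathbb Q$-acyclic simplicial complexes. \emph{Israel J. Math.}, 45, 1983.
\bibitem{KM} A. Kim and M. M\'edard. Computing bounds on network capacity regions as a polytope reconstruction problem. arXiv:1103.0361, 2011.
\bibitem{KL} S. V. Konyagin and V. F. Lev. Combinatorics and linear algebra of Freiman's isomorphism. \emph{Mathematika}, 47, 2000.
\bibitem{Mes} A. M\'esz\'aros. Cohen--Lenstra distribution for sparse matrices with determinantal biasing. arXiv:2307.04741, 2023.
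\bibitem{OK} K. Onaga and O. Kakusho. On feasibility conditions of multicommodity flows in networks. \emph{IEEE Trans. Circuit Theory}, 18, 1971.
\bibitem{Sch} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.
\bibitem{SZ} I. Soprunov and A. Zvavitch. Bezout inequality for mixed volumes. \emph{Int. Math. Res. Notices}, 2016.
\bibitem{YSKCF} S. M. S. Tabatabaei Yazdi, S. A. Savari, G. Kramer, K. Carlson and F. Farnoud. On the multimessage capacity region for undirected ring networks. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
\end{thebibliography}

\end{document}
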